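# Not All Strongly Rayleigh Distributions Can Be Approximated by Small Probabilistic Generating Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic generating circuits (PGCs) are among the most expressive models that support tractable inference. Bläser (ICML 2023) showed that some strongly Rayleigh distributions have no *exact* PGC of polynomial size, *unless the polynomial hierarchy collapses*. We remove both qualifications. Unconditionally, some strongly Rayleigh distributions on $n$ variables require $2^n/\mathrm{poly}(n)$ edges at an inverse polynomial total variation error, which is optimal up to the polynomial factor. At any fixed error below 1, they can require $2^{\Omega(\sqrt{n/\log n})}$ edges. We also show that every Boolean function can be stored robustly in a strongly Rayleigh distribution. Under Bläser's assumption, this yields an explicit family from which all PGCs of polynomial bit size have distance more than $1-\exp(-n^{1-\varepsilon})$.

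## 1. Introduction

A probabilistic model should answer queries quickly and describe many distributions succinctly. The probabilistic generating circuits (PGCs) of Zhang et al. (2021) do well on both counts. They store a distribution as an arithmetic circuit for its generating polynomial, they support exact marginal inference, and they contain decomposable probabilistic circuits and determinantal point processes.

Strongly Rayleigh (SR) distributions are defined by a property of the generating polynomial, so Zhang et al. asked whether all of them have small PGCs. Bläser (2023) constructed an SR family for which PGCs of polynomial description size would imply $\mathsf P^{\#\mathsf P}\subseteq\mathsf{P/poly}$.

This leaves two questions. Is the assumption needed? And does the obstacle remain when we only want to approximate the distribution, as we do in learning?

### 1.1. Our work

We prove three lower bounds. The number of variables is $n$, and errors are measured in total variation distance.

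1. **Without assumptions** (Theorem 11.1). Some SR distributions require $\Omega(2^n/n^{3/2})$ edges for error below $c/(n\sqrt{\log n})$, whereas $O(2^n)$ edges always suffice. Moreover, for $\log n\le s\le n/12$, some SR distribution has distance at least $1-\exp(-cn/(s^2\log s))$ from every PGC with $2^s$ edges. The circuits may use arbitrary real constants.

2. **For an explicit family** (Theorem 11.3). We construct SR distributions for which PGCs of polynomial bit size and error $1-\exp(-n^{1-\varepsilon})$ already imply $\mathsf P^{\#\mathsf P}\subseteq\mathsf{P/poly}$. Bläser's theorem draws this conclusion from error 0. If the polynomial hierarchy is infinite, the bound also holds against all polynomial size samplers and unnormalized models.

3. **For distributions that are easy to evaluate** (Theorem 11.4). Computing the probabilities of the second family takes a $\#\mathsf P$ oracle. We obtain the same error bound for a family whose probabilities have polynomial size Boolean circuits. Here we assume that some function in $\mathsf{P/poly}$ is mildly hard on average for circuits of polylogarithmic depth.

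The last two results come from one construction. It turns any Boolean function on $m$ bits into an SR distribution on $\mathrm{poly}(m)$ variables, such that even a very poor approximation reveals most values of the function.

### 1.2. Previous work

Bläser's proof extracts the number of perfect matchings from exact values of the generating polynomial by interpolation, which is sensitive to small errors. Later work also concerns exact representation. Agarwal & Bläser (2024) and Broadrick et al. (2024) relate PGCs to probabilistic circuits with negative weights. Broadrick et al. (2025) conditionally separate such circuits from tractable marginalization in general.

Leland & Choi (2025) prove that approximating general distributions by tractable models is hard. For SR distributions one cannot start from hardness of approximate inference, since homogeneous SR distributions with easily computed probabilities can be sampled efficiently (Anari et al., 2016). We know of no earlier lower bound for approximating SR distributions by PGCs.

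Two constructions are close to ours. Raghavendra et al. (2019), following Nuij (1968), perturb elementary symmetric polynomials and use a counting argument to bound spectrahedral representations. Their perturbations are exponentially small. Amini & Brändén (2018) use a strengthened Laguerre–Turán inequality to store any uniform hypergraph in the support of a stable polynomial. For exponentially large hypergraphs, the hyperedges correspond to an exponentially small fraction of the monomials. We follow the same general plan, but we change a constant fraction of the coefficients by an inverse polynomial amount.

The main tool is a sum of squares identity of Gao & Wagner (2014). We also borrow the use of high powers to estimate a supremum (see Barvinok, 2003), the parametrization of circuits by their constants (Strassen, 1974), the self-reduction of the permanent (Lipton, 1991), and modulus amplification (Toda, 1991).

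### 1.3. Organisation of the paper

Sections 2 and 3 contain the definitions. Sections 4 to 6 construct a large class of SR distributions. Section 7 amplifies approximation errors, and Section 8 gives the counting argument. After recalling some complexity theory in Section 9, we encode Boolean functions in Section 10. The main theorems are in Section 11. Three technical proofs are in Appendix A.

## 2. Probabilistic generating circuits

We identify assignments to $n$ binary variables with subsets of $[n]=\{1,\dots,n\}$. The generating polynomial of a distribution $\nu$ is $g_\nu(z)=\sum_S\nu(S)z^S$, where $z^S=\prod_{i\in S}z_i$. We write $\mathrm{TV}(\mu,\nu)=\frac12\sum_S|\mu(S)-\nu(S)|$. Logarithms are to base 2.

**Definition 2.1** (Zhang et al., 2021). A PGC for $\nu$ is an arithmetic circuit that computes $g_\nu$ from variables and constants, using weighted sum nodes and product nodes.

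We allow arbitrary real constants and put no restriction on intermediate results. We count edges. A circuit with $s$ nodes has at most $s^2$ edges. Expanding $g_\nu$ one variable at a time gives a PGC with $O(2^n)$ edges for every $\nu$.

The conditional results concern rational constants. The *bit size* of such a PGC is the sum of $n$, the length of its binary description, and the bit length of the least common denominator $Q$ of the probabilities $\nu(S)$. The last term excludes circuits whose probabilities are too long to write down. Our explicit families, like Bläser's, have common denominators of polynomial length. For their exact representation, polynomial bit size and polynomial description size therefore mean the same.

**Lemma 2.2.** *Let $\nu$ have a PGC with $L$ edges. Condition on a partial assignment of positive probability and sum out some other variables. The resulting distribution has a PGC with at most $(n+1)(L+1)$ edges.*

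*Proof.* Substitute 0 for the variables fixed to 0, a new variable $\tau$ for the $j$ variables fixed to 1, and 1 for the variables summed out. Up to normalization, the desired polynomial is the coefficient of $\tau^j$. This is a linear combination of the values at $\tau=0,\dots,n$. □

Summing out variables alone increases neither the number of edges nor the total variation distance.

## 3. Strongly Rayleigh distributions

**Definition 3.1** (Borcea et al., 2009). A real polynomial is *stable* if it has no zero with all coordinates in the open upper half-plane. A distribution is *strongly Rayleigh* if its generating polynomial is stable. It is *homogeneous* if this polynomial is homogeneous.

The elementary symmetric polynomials $e_j$ are stable (Choe et al., 2004). A product of stable polynomials is stable, so a product of independent homogeneous SR distributions is homogeneous and SR. Adding variables that are constantly 0 preserves both properties.

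## 4. Perturbed elementary symmetric polynomials

We use $2k+2$ variables $x_1,\dots,x_{2k},u,v$. Let $\mathcal S$ be the set of $k$-subsets of $[2k]$, and put

$$N=|\mathcal S|=\binom{2k}{k},\qquad Z=\binom{2k+2}{k+1}<4N,\qquad \Delta(x)=e_k(x)^2-e_{k-1}(x)e_{k+1}(x).$$

**Definition 4.1.** A real polynomial $f=\sum_{S\in\mathcal S}f_Sx^S$ is *admissible* if $f(x)^2\le\Delta(x)$ for all $x\in\mathbb R^{2k}$. We set

$$G_f(x,u,v)=e_{k+1}(x,u,v)+(u-v)f(x).$$

**Example 4.2.** For $k=1$, the polynomial $f=(x_1-x_2)/2$ is admissible, since $\Delta-f^2=\frac34(x_1+x_2)^2$. Here $G_f=x_1x_2+uv+\frac32(ux_1+vx_2)+\frac12(ux_2+vx_1)$.

For $R\subseteq[2k]$ with $|R|=r\le k$, let

$$q_R(x)=\sum_{S\in\mathcal S,\ S\supseteq R}x^S,\qquad w_r=\frac1{(k+1)\binom kr}=\int_0^1\theta^{k-r}(1-\theta)^r\,d\theta.$$

**Lemma 4.3** (Gao & Wagner, 2014, Equation (2.2)). $\ \Delta=\sum_{|R|\le k}w_{|R|}\,q_R^2$.

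*Proof.* Every monomial on either side has, for some $j$, exactly $k-j$ variables of degree two and $2j$ of degree one. Its coefficient on the left is $\binom{2j}j-\binom{2j}{j-1}=\binom{2j}j/(j+1)$. It equals $x^Sx^T$ for $\binom{2j}j$ ordered pairs $(S,T)$. On the right, each pair contributes $\sum_{R\subseteq S\cap T}w_{|R|}=\int_0^1\theta^j\,d\theta=1/(j+1)$. □

Keeping only the terms with $|R|=k$ gives

$$e_k(x_1^2,\dots,x_{2k}^2)\le(k+1)\Delta(x).\tag{1}$$

## 5. Admissible perturbations are stable

Admissibility says that the Rayleigh difference of $G_f$ for the pair $u,v$ is nonnegative. The stability criterion of Brändén (2007) asks this of all pairs of variables. In our situation one pair is enough.

**Theorem 5.1.** *If $f$ is admissible, then $G_f/Z$ is the generating polynomial of a homogeneous SR distribution $\mu_f$. For $S\in\mathcal S$,*

$$\mu_f(S+u)=\frac{1+f_S}Z,\qquad\mu_f(S+v)=\frac{1-f_S}Z.$$

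*Proof.* At the indicator vector of $S$ we have $\Delta=1$, so $|f_S|\le1$. The coefficients of $G_f$ are therefore nonnegative, and they sum to $Z$.

For stability, fix $u,v$ in the open upper half-plane, $a\in\mathbb R^{2k}$, and $b\in\mathbb R_{>0}^{2k}$. For $0\le\tau\le1$, let

$$P_\tau(\zeta)=G_{\tau f}(a+\zeta b,u,v).$$

We must show that $P_1(\mathrm i)\ne0$. The polynomial $P_\tau$ has degree $k+1$ and leading coefficient $e_{k+1}(b)>0$, so its zeros depend continuously on $\tau$ and $a$.

Assume first that the ratios $a_j/b_j$ are distinct and that $\tau<1$. For real $\zeta$, the point $x=a+\zeta b$ has at most one zero coordinate, so $\Delta(x)>0$ by (1). We have $P_\tau(\zeta)=c_0+c_1u+c_2v+c_3uv$ with the real numbers

$$c_0=e_{k+1}(x),\quad c_1=e_k(x)+\tau f(x),\quad c_2=e_k(x)-\tau f(x),\quad c_3=e_{k-1}(x).$$

They satisfy $c_1c_2-c_0c_3=\Delta(x)-\tau^2f(x)^2>0$. In particular, $c_2+c_3u\neq0$. If $P_\tau(\zeta)=0$, then

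$$\Im v=-\Im\frac{c_0+c_1u}{c_2+c_3u}=-\frac{(c_1c_2-c_0c_3)\,\Im u}{|c_2+c_3u|^2}<0,$$

a contradiction. So $P_\tau$ has no real zero for $\tau<1$.

Since $e_{k+1}$ is stable, $P_0$ has no zero in the open upper half-plane. By continuity, all zeros of $P_\tau$ lie in the open lower half-plane for $\tau<1$. Taking limits in $\tau$ and $a$, we see that the zeros of $P_1$ lie in the closed lower half-plane for every $a$. □

## 6. Random perturbations are admissible

Let $t=t(k)$ be the least positive even integer with $2(t+1)^{2k}\le2^t$. Then $t=\Theta(k\log k)$. For $t$-wise independent uniform signs $\xi_i$ and real numbers $a_i$, Khintchine's inequality gives

$$\mathbb E\Big(\sum_i\xi_ia_i\Big)^t\le t^{t/2}\Big(\sum_ia_i^2\Big)^{t/2}.\tag{2}$$

**Lemma 6.1.** *Let $(\xi_R)$ be $t$-wise independent uniform signs, indexed by some family of sets $R\subseteq[2k]$ with $|R|\le k$. Let $b_R^2\le w_{|R|}$ and $F=\sum_R\xi_Rb_Rq_R$. With probability at least $1-2^{-t}$, we have $F^2\le16t\,\Delta$ on all of $\mathbb R^{2k}$.*

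*Proof.* By Lemma 4.3, $F$ vanishes wherever $\Delta$ does, and the functions $q_R/\sqrt\Delta$ are bounded on $\Omega=\{x:\Delta(x)>0\}$. Let $W$ be the span of all products of $t$ such functions. Each member of $W$ is $\Delta^{-t/2}$ times a polynomial of degree at most $t$ in each variable. Hence $D=\dim W\le(t+1)^{2k}$.

Take a basis $\psi_1,\dots,\psi_D$ of $W$. The supremum of $|\det(\psi_i(y_j))|$ over $y_1,\dots,y_D\in\Omega$ is positive and finite. Choose points that attain at least half of it. By Cramer's rule, every $\psi\in W$ satisfies

$$\sup_\Omega|\psi|\le2\sum_{j=1}^D|\psi(y_j)|.$$

Apply this to $\psi=(F/\sqrt\Delta)^t$. By (2) and Lemma 4.3, $\mathbb E\,\psi(y_j)\le t^{t/2}$. Thus $\mathbb E\sup\psi\le2Dt^{t/2}\le2^tt^{t/2}$. By Markov's inequality, $\sup\psi\le4^tt^{t/2}=(16t)^{t/2}$ with probability at least $1-2^{-t}$. □

## 7. Amplification

We write $\mu^{\otimes B}$ for $B$ independent copies of $\mu$ and call the copies *blocks*. The next lemma is the standard tensorization argument for the Hellinger affinity. It does not require $\nu$ to be a product.

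**Lemma 7.1.** *Let $\nu$ be a distribution on $B$ blocks. Suppose that for every $i$, and every assignment $\alpha$ of positive probability to the first $i-1$ blocks, the conditional distribution $\nu_\alpha$ of block $i$ satisfies $\mathrm{TV}(\mu,\nu_\alpha)\ge\theta$. Then $\mathrm{TV}(\mu^{\otimes B},\nu)\ge1-\exp(-B\theta^2/2)$.*

*Proof.* The affinity $\mathrm{Aff}(\mu,\nu)=\sum_S\sqrt{\mu(S)\nu(S)}$ satisfies $1-\mathrm{TV}\le\mathrm{Aff}\le\sqrt{1-\mathrm{TV}^2}$. Let $A_i$ be the affinity of the two marginals on the first $i$ blocks, with $A_0=1$. Then

$$A_i=\sum_\alpha\sqrt{\mu^{\otimes(i-1)}(\alpha)\,\nu(\alpha)}\ \mathrm{Aff}(\mu,\nu_\alpha)\le\sqrt{1-\theta^2}\,A_{i-1}.$$

Hence $A_B\le\exp(-B\theta^2/2)$. □

## 8. Some perturbations are far from all small circuits

The *sign vector* of a distribution $\nu$ on our $2k+2$ variables is the vector $\sigma\in\{-1,0,1\}^{\mathcal S}$ with $\sigma_S=\operatorname{sign}(\nu(S+u)-\nu(S+v))$.

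**Lemma 8.1.** *There is a constant $C$ such that, for $1\le L\le N/2$, the distributions that have PGCs with at most $L$ edges have at most $e^{CkL}$ different sign vectors.*

The proof is in Appendix A.

Let $\rho_r=\binom kr/\binom{2k}r$. This is the fraction of sets in $\mathcal S$ that contain a given $r$-set. It decreases with $r$, it is at most $2^{-r}$, and $\rho_k=1/N$.

**Theorem 8.2.** *There is a constant $c>0$ with the following property. For all large $k$ and all integers $k/2\le\ell\le k$, there is an admissible $f$ with rational coefficients such that*

$$\mathrm{TV}(\mu_f,\nu)\ge\frac{c\sqrt{k-\ell+1}}{k\sqrt{\log k}}$$

*whenever $\nu$ has a PGC with at most $c/(k\rho_\ell)$ edges.*

*Proof.* Choose rational numbers $b_r$ with $w_r/4\le b_r^2\le w_r$, and independent uniform signs $\xi_R$. Put

$$F=\sum_{\ell\le|R|\le k}\xi_R\,b_{|R|}\,q_R,\qquad\beta=\frac1{\lceil4\sqrt t\,\rceil},\qquad f=\beta F.$$

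Each coefficient $F_S=\sum_{R\subseteq S,\,|R|\ge\ell}\xi_Rb_{|R|}$ has mean zero and variance

$$V=\sum_{r=\ell}^k\binom krb_r^2\ge\frac{k-\ell+1}{4(k+1)}.$$

We need three events to occur.

First, $f$ should be admissible. By Lemma 6.1, this has probability at least $1-2^{-t}$.

Second, $Y=N^{-1}\sum_S|F_S|$ should be large. From $\mathbb EF_S^4\le3V^2$ and Hölder's inequality we get $\mathbb EY\ge\sqrt{V/3}$. Also $\mathbb EY^2\le V$. By the Paley–Zygmund inequality, $Y\ge\frac12\mathbb EY\ge\sqrt V/4$ with probability at least $1/12$.

Third, $F$ should have small correlation with every sign vector of a small PGC. For fixed $\sigma$, let $X_\sigma=N^{-1}\sum_S\sigma_SF_S$. The coefficient of $\xi_R$ in $X_\sigma$ has absolute value at most $|b_r|\rho_r$, where $r=|R|$. The squares of these coefficients sum to at most

$$\sum_{r=\ell}^k\binom{2k}rb_r^2\rho_r^2=\sum_{r=\ell}^k\binom krb_r^2\rho_r\le\rho_\ell V.$$

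Hoeffding's inequality gives $\Pr[X_\sigma>\sqrt V/8]\le\exp(-1/(128\rho_\ell))$. Let $L=\lfloor c/(k\rho_\ell)\rfloor$ with $c\le\min\{1/2,1/(256C)\}$. Then $1\le L\le N/2$ for large $k$. By Lemma 8.1, the bound $X_\sigma\le\sqrt V/8$ holds for all sign vectors of PGCs with at most $L$ edges, except with probability $\exp(-1/(256\rho_\ell))=o(1)$.

For large $k$, we can thus fix signs for which all three events occur. Let $\nu$ have a PGC with at most $L$ edges and sign vector $\sigma$. If $\sigma_S$ is not the sign of $F_S$, then $\nu(S+u)-\nu(S+v)$ differs from $2\beta F_S/Z$ by at least $2\beta|F_S|/Z$. Therefore

$$2\,\mathrm{TV}(\mu_f,\nu)\ge\sum_S\Big|\nu(S+u)-\nu(S+v)-\frac{2\beta F_S}Z\Big|\ge\frac\beta Z\sum_S\big(|F_S|-\sigma_SF_S\big).$$

The right side equals $\beta N(Y-X_\sigma)/Z$, which is at least $\beta\sqrt V/32$. Since $t=O(k\log k)$, the claim follows after decreasing $c$. □

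## 9. Complexity theory basics

We use the following known results. Arora & Barak (2009) give the definitions and the results in the first two items.

- The permanent of 0-1 matrices is $\#\mathsf P$-complete (Valiant).
- We have $\mathsf{PH}\subseteq\mathsf P^{\#\mathsf P}$ (Toda). Hence, if $\mathsf P^{\#\mathsf P}$ has polynomial size circuits with SAT oracle gates, then the Karp–Lipton theorem relative to SAT gives $\mathsf{PH}=\Sigma_3$.
- The number of satisfying assignments of a given Boolean circuit of size $b$ can be approximated within a factor $1+\gamma$ by a circuit of size $\mathrm{poly}(b,1/\gamma)$ with SAT gates (Stockmeyer, 1985, after fixing the random bits).
- Over any field, a polynomial of degree at most $b$ that has an arithmetic circuit of size $b$ also has one of size $\mathrm{poly}(b)$, fan-in two, and depth $O(\log^2b)$ (Valiant et al., 1983).
- The class $\mathsf{GapP}$ of differences of $\#\mathsf P$ functions is closed under uniform sums of exponentially many terms and uniform products of polynomially many factors (Fenner et al., 1994).

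**Definition 9.1.** A *counting model* for $\nu$ is a Boolean circuit $\Gamma(z,w)$ such that $\nu(z)$ is proportional to the number of $w$ with $\Gamma(z,w)=1$. Its size includes its inputs.

This covers Boolean circuits that sample $\nu$ from random bits. It also covers circuits that compute unnormalized nonnegative integer weights, with or without latent variables.

**Lemma 9.2.** *Let $\nu$ have a PGC of bit size $b$, and let $Q$ be the least common denominator of its probabilities. The map that sends a partial assignment $\alpha$ to the integer $Q\,\nu(\alpha)$ has a Boolean circuit of size $\mathrm{poly}(b)$ and depth $\mathrm{polylog}(b)$.*

The proof is in Appendix A.

## 10. Encoding Boolean functions

Let $h:\{0,1\}^m\to\{-1,1\}$. Put $k=m^2$ and $\delta=k^{-2}$. We want to use the values of $h$ as the signs of a perturbation. To make it admissible, we multiply them by a mask that has a short description.

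Identify subsets of $[2k]$ with elements of $\mathbb F_{2^{2k}}$, defined by the lexicographically first irreducible polynomial. A *seed* is a polynomial $\omega$ of degree less than $t$ over this field. It has $2kt=\mathrm{poly}(m)$ bits. Let $r_\omega(S)\in\{-1,1\}$ encode the first bit of $\omega(S)$, and set

$$f_{h,\omega}=\delta\sum_{S\in\mathcal S}r_\omega(S)\,h(S\cap[m])\,x^S.$$

We call $\omega$ *good* for $h$ if $f_{h,\omega}$ is admissible. In that case, $\mu_{h,\omega}$ denotes the SR distribution from Theorem 5.1.

**Lemma 10.1.** *For all large $m$ and every $h$, all but a $2^{-t}$ fraction of the seeds are good.*

*Proof.* For a uniform seed, the signs $r_\omega(S)h(S\cap[m])$ are uniform and $t$-wise independent. Apply Lemma 6.1 to the family $\mathcal S$ with $b_S=(k+1)^{-1/2}$. It gives $f_{h,\omega}^2\le16t(k+1)\delta^2\Delta$, and $16t(k+1)\le k^4$ for large $k$. □

**Theorem 10.2.** *Let $\omega$ be good for $h$, and suppose that*

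$$\mathrm{TV}(\mu_{h,\omega}^{\otimes B},\nu)<1-\exp\Big(-\frac B{2048\,m^{10}}\Big).$$

1. *If $\nu$ has a PGC of bit size $b$, then a Boolean circuit of size $\mathrm{poly}(b)$ and depth $\mathrm{polylog}(b)$ computes $h$ on all but a $1/m$ fraction of the inputs.*
2. *If $\nu$ has a counting model of size $b$, then a circuit of size $\mathrm{poly}(b)$ with SAT gates does so.*

*Proof.* Write $\mu=\mu_{h,\omega}$ and $\theta=\delta/(32m)$. By Lemma 7.1, there are a block and an assignment $\alpha$ of positive probability to the earlier blocks with $\mathrm{TV}(\mu,\nu_\alpha)<\theta$. Call $S\in\mathcal S$ *bad* if

$$|\nu_\alpha(S+u)-\mu(S+u)|+|\nu_\alpha(S+v)-\mu(S+v)|\ge\frac\delta{2Z}.$$

There are at most $4\theta Z/\delta\le N/(2m)$ bad sets.

If $S$ is not bad, then one of $Z\nu_\alpha(S+u)$ and $Z\nu_\alpha(S+v)$ exceeds $1+\delta/2$, and the other is below $1-\delta/2$. So the marginal probabilities $\nu(\alpha,S+u)$ and $\nu(\alpha,S+v)$ differ by a factor larger than $1+\delta$. The first is the larger one exactly when $r_\omega(S)h(S\cap[m])=1$.

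Next we map inputs of $h$ to sets in $\mathcal S$. Given an ordering $\pi$ of $[2k]\setminus[m]$ and an input $y\subseteq[m]$, let $S_\pi(y)$ consist of $y$ and the first $k-|y|$ elements of $\pi$. With $j=|y|$, the fraction of $S\in\mathcal S$ that satisfy $S\cap[m]=y$ is

$$\frac{\prod_{i=0}^{j-1}(k-i)\prod_{i=0}^{m-j-1}(k-i)}{\prod_{i=0}^{m-1}(2k-i)}\ge2^{-m}\Big(1-\frac{m^2}{2k}\Big)=2^{-m-1}.$$

For uniform $y$ and $\pi$, the set $S_\pi(y)$ therefore takes each value with probability at most $2/N$. It is bad with probability at most $1/m$. Fix a $\pi$ for which this bound holds over $y$.

The circuit has $\alpha$, $\pi$ and $\omega$ built in. On input $y$, it computes $S=S_\pi(y)$, compares the two marginal probabilities, and multiplies the resulting sign by $r_\omega(S)$. It is correct whenever $S$ is not bad.

For the first claim, we compute the probabilities by Lemma 9.2. The remaining steps are counting, comparing integers, and evaluating $\omega$ by trees of field operations. All of them have polynomial size and polylogarithmic depth. For the second claim, it suffices to approximate both unnormalized probabilities within a factor $1+\delta/3$, which Stockmeyer's theorem allows. □

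We now choose hard functions. Let $d$ be large and $m=d^4$. Let $\mathcal P_d$ consist of the first $d$ primes greater than $d+1$. They are at most $d^2$, and their product exceeds $d!$.

For $p\in\mathcal P_d$, read the first $d^3$ bits of $y\in\{0,1\}^m$ as a $d\times d$ matrix $A$ with integer entries in $[0,2^d)$. Read the next $\lceil\log p\rceil$ bits as an integer $j$, and ignore the rest. Define $h_{d,p}(y)=-1$ if $\operatorname{per}A\equiv j\pmod p$, and $h_{d,p}(y)=1$ otherwise.

**Lemma 10.3.** *Suppose that for every $p\in\mathcal P_d$, a circuit of size $b$ computes $h_{d,p}$ on all but a $1/m$ fraction of the inputs. Then the permanent of $d\times d$ 0-1 matrices has circuits of size $\mathrm{poly}(b,d)$. The same holds for circuits with SAT gates.*

*Proof.* Fix the ignored bits without increasing the error. By trying all values of $j$, we obtain $\operatorname{per}A\bmod p$ for all but a $2p/m$ fraction of the integer matrices $A$.

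Take a uniform matrix over $\mathbb F_p$ and lift each entry to a random representative in $[0,p\lfloor2^d/p\rfloor)$. The result is uniform on a set that contains at least a $(1-p/2^d)^{d^2}\ge1/2$ fraction of the integer matrices. So we obtain its permanent modulo $p$ with error probability at most $4p/m\le4/d^2$.

Now we use Lipton's reduction. For a given matrix $A$ and a uniform matrix $E$ over $\mathbb F_p$, each of $A+E,\dots,A+(d+1)E$ is uniform. With probability at least $2/3$, we get all their permanents right. They determine $\operatorname{per}A\bmod p$, since $\operatorname{per}(A+\tau E)$ has degree at most $d$ in $\tau$. After $O(d^2)$ repetitions and a majority vote, one choice of the randomness works for all $2^{d^2}$ inputs. Chinese remaindering over $\mathcal P_d$ gives $\operatorname{per}A$. □

For these functions, we do not need to choose the seed at random.

**Lemma 10.4.** *For large $d$ and $p\in\mathcal P_d$, a good seed for $h_{d,p}$ can be computed in deterministic time $\mathrm{poly}(d)$ with a $\#\mathsf P$ oracle.*

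The proof is in Appendix A.

## 11. Circuit lower bounds

We begin with the unconditional result.

**Theorem 11.1.** *There is a constant $c>0$ such that the following holds for all large $n$. In both parts, $\mu$ is a homogeneous SR distribution on $n$ variables with rational probabilities.*

1. *There is a $\mu$ such that every $\nu$ that has a PGC with at most $c\,2^n/n^{3/2}$ edges satisfies*
$$\mathrm{TV}(\mu,\nu)\ge\frac c{n\sqrt{\log n}}.$$
2. *For every integer $s$ with $\log n\le s\le n/12$, there is a $\mu$ such that every $\nu$ that has a PGC with at most $2^s$ edges satisfies*
$$\mathrm{TV}(\mu,\nu)\ge1-\exp\Big(-\frac{cn}{s^2\log s}\Big).$$

*Proof.* In both parts, leftover variables are constantly 0 under $\mu$ and are summed out of $\nu$.

For the first part, apply Theorem 8.2 with $\ell=k=\lfloor n/2\rfloor-1$. Then $1/(k\rho_k)=N/k=\Theta(2^n/n^{3/2})$.

For the second part, take $f$ from Theorem 8.2 with $k=5s$ and $\ell=\lceil k/2\rceil$. The theorem gives a distance $\theta=\Omega(1/\sqrt{s\log s})$ from all PGCs with up to $\Omega(2^{5s/2}/s)$ edges. Let $\mu=\mu_f^{\otimes B}$ with $B=\lfloor n/(10s+2)\rfloor\ge n/(24s)$.

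If $\nu$ has a PGC with at most $2^s$ edges, then by Lemma 2.2 each $\nu_\alpha$ has one with at most $(n+1)(2^s+1)\le4^{s+1}$ edges. For large $n$, this is within the range just stated. Lemma 7.1 finishes the proof. □

Taking $s$ to be a small multiple of $\sqrt{n/\log n}$ gives the following.

**Corollary 11.2.** *For every fixed $\gamma<1$, there are SR distributions on $n$ variables such that every PGC within total variation distance $\gamma$ has $2^{\Omega(\sqrt{n/\log n})}$ nodes.*

We do not know whether this can be raised to $2^{\Omega(n)}$. We turn to explicit distributions.

**Theorem 11.3.** *For every $0<\varepsilon<1$, there is a family $(\mu_d)$ of homogeneous SR distributions on $n=\mathrm{poly}(d)$ variables, whose probabilities are computable in deterministic polynomial time with a $\#\mathsf P$ oracle, with the following property. Suppose that for all large $d$,*

$$\mathrm{TV}(\mu_d,\nu_d)\le1-\exp(-n^{1-\varepsilon}).$$

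1. *If $(\nu_d)$ has PGCs of polynomial bit size, then $\mathsf P^{\#\mathsf P}\subseteq\mathsf{P/poly}$.*
2. *If $(\nu_d)$ has counting models of polynomial size, then $\mathsf{PH}=\Sigma_3$.*

*Proof.* Let $m=d^4$, $a=\lceil14/\varepsilon\rceil$, and $B=m^a$. With the seeds $\omega_p$ from Lemma 10.4, define

$$\mu_d=\bigotimes_{p\in\mathcal P_d}\mu_{h_{d,p},\,\omega_p}^{\otimes B}.$$

This distribution is homogeneous and SR. With the oracle, we can compute the seeds and the functions $h_{d,p}$, and hence the probabilities. For large $d$, we have $n=dB(2m^2+2)\le m^{a+3}$, so

$$n^{1-\varepsilon}\le m^{a-11}<\frac B{2048\,m^{10}}.\tag{3}$$

For each $p$, sum out the variables that belong to the other primes. This does not increase the distance, and the model keeps polynomial size. By (3), Theorem 10.2 applies to every $h_{d,p}$. Lemma 10.3 then gives polynomial size circuits for the permanent, with SAT gates in the second case. The conclusions follow from the first two facts in Section 9. □

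**Theorem 11.4.** *Let $0<\varepsilon<1$, and let the functions $h_m:\{0,1\}^m\to\{-1,1\}$ have polynomial size Boolean circuits. There is a family $(\mu_m)$ of homogeneous SR distributions on $n=\mathrm{poly}(m)$ variables, whose probabilities have polynomial size Boolean circuits, with the following property. If PGCs of polynomial bit size come within distance $1-\exp(-n^{1-\varepsilon})$ of $\mu_m$ for all large $m$, then circuits of polynomial size and polylogarithmic depth compute $h_m$ on all but a $1/m$ fraction of the inputs.*

*Proof.* Take a good seed $\omega$ from Lemma 10.1, and let $\mu_m=\mu_{h_m,\omega}^{\otimes B}$ with $B=m^{\lceil14/\varepsilon\rceil}$. A polynomial size circuit with $\omega$ built in computes the probabilities. Inequality (3) holds again, so Theorem 10.2 applies. □

The generating polynomials in Theorem 11.4 belong to $\mathsf{VNP}$ by Valiant's criterion (see Bürgisser, 2000). An unconditional superpolynomial lower bound on their number of edges would therefore separate $\mathsf{VP}$ from $\mathsf{VNP}$.

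## A. Omitted proofs

*Proof of Lemma 8.1.* Split the nodes into at most $L$ operations with two inputs. Subtract from each intermediate result its constant term. If $c+p$ and $c'+p'$ have constant terms $c$ and $c'$, then their product without its constant term is $c'p+cp'+pp'$.

Hence $g_\nu-g_\nu(0)$ is the last member of a sequence that starts with $0,x_1,\dots,x_{2k},u,v$ and continues with $L$ steps

$$p_i=\alpha_ip+\beta_ip'+\gamma_ipp',\qquad\alpha_i,\beta_i\in\mathbb R,\quad\gamma_i\in\{0,1\}.$$

Here $p$ and $p'$ are earlier members, and unused steps copy the result. There are at most $(2(L+2k+2)^2)^L$ ways to choose the earlier members and the $\gamma_i$.

Fix such a choice. No $p_i$ has a constant term. By induction on $i$, the coefficient in $p_i$ of a monomial of degree $j\ge1$ is a polynomial of degree at most $ij$ in the $2L$ real parameters. Indeed, the linear terms contribute degree at most $(i-1)j+1$, and the product contributes at most $(i-1)j$. So the $N$ differences $\nu(S+u)-\nu(S+v)$ have degree at most $L(k+1)$ in the parameters.

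Any $N$ real polynomials of degree at most $D$ in $r\le N$ variables have at most $(8eDN/r)^r$ sign vectors in $\{-1,0,1\}^N$ (Warren, 1968; Goldberg & Jerrum, 1995). The total number of sign vectors is therefore at most

$$\big(2(L+2k+2)^2\big)^L\,\big(4e(k+1)N\big)^{2L}.$$

This is $e^{O(kL)}$, since $L\le N\le4^k$. □

*Proof of Lemma 9.2.* As in Lemma 2.2, $\nu(\alpha)$ is a linear combination of $n+1$ values of $g_\nu$ at points of $\{0,\dots,n\}^n$. The coefficients depend only on the number of ones in $\alpha$, and their denominators have no prime factor above $n$.

Choose $b$ primes greater than $n$ that divide no denominator of a constant of the PGC. The last condition excludes at most $b$ primes, so the chosen ones can be bounded by $\mathrm{poly}(b)$. Their product exceeds $Q$.

Modulo each chosen prime $p$, the PGC computes a polynomial of degree at most $n$ over $\mathbb F_p$. By Valiant et al. (1983), this polynomial has a circuit of size $\mathrm{poly}(b)$ and depth $O(\log^2b)$. Each field operation is a table lookup on $O(\log b)$ bits. So we obtain all residues $Q\nu(\alpha)\bmod p$ in polynomial size and polylogarithmic depth. They determine the integer $Q\nu(\alpha)\in[0,Q]$, and Chinese remaindering can be done within the same bounds (Beame et al., 1986). □

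*Proof of Lemma 10.4.* Write $h=h_{d,p}$, $\xi_S=r_\omega(S)h(S\cap[m])$, and $F=\sum_S\xi_Sx^S$. Define

$$T(\varphi)=\sum_{S\in\mathcal S}\xi_S\prod_{i\in S}\sin\varphi_i\prod_{i\notin S}\cos\varphi_i,$$

and let $\Phi(\omega)$ be the mean of $T^t$ over $\varphi\in[0,2\pi]^{2k}$. For fixed $\varphi$, the squares of the summands add up to at most 1. By (2), the average of $\Phi$ over all seeds is at most $t^{t/2}$.

We first show that every seed with $\Phi(\omega)\le t^{t/2}$ is good. The trigonometric polynomial $T^{t/2}$ has at most $(t+1)^{2k}$ nonzero Fourier coefficients. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\max T^t\le(t+1)^{2k}\,\Phi(\omega)\le2^tt^{t/2}.$$

Substituting $x_i=\tan\varphi_i$ gives $F(x)^2\le4t\prod_i(1+x_i^2)$ for all real $x$.

Let $x$ have no zero coordinate, and put $a_j=e_j(x_1^2,\dots,x_{2k}^2)$. By Newton's inequalities, the positive sequence $a_0,\dots,a_{2k}$ is log-concave. For $\lambda=a_k/a_{k+1}$, the numbers $\lambda^ja_j$ therefore attain their maximum at $j=k$. Our bound at the point $\sqrt\lambda\,x$ reads

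$$\lambda^kF(x)^2\le4t\sum_j\lambda^ja_j\le4t(2k+1)\lambda^ka_k.$$

With (1), we get $F^2\le4t(2k+1)(k+1)\Delta\le k^4\Delta$ for large $k$. By continuity, this holds for all real $x$. So $\delta F$ is admissible.

We find such a seed by the method of conditional expectations. After constructing the field with the oracle, we fix the bits of $\omega$ one at a time. Each time we choose the value for which the sum of $\Phi$ over all completions is smaller, preferring 0 in a tie. It remains to compute these sums.

Expanding $T^t$ shows that $2^{2kt}$ times such a sum has the form $\sum_wc(w)H(w)$. Here $w=(\omega,S_1,\dots,S_t)$ ranges over the completions $\omega$ and over $\mathcal S^t$, and

$$H(w)=\prod_{j=1}^th(S_j\cap[m]),\qquad c(w)=\prod_{j=1}^tr_\omega(S_j)\ \prod_{i=1}^{2k}\frac{2^t}{2\pi}\int_0^{2\pi}\sin^{n_i}\!\varphi\,\cos^{t-n_i}\!\varphi\,d\varphi,$$

where $n_i$ is the number of sets $S_j$ that contain $i$. The $i$th factor of the last product is 0 if $n_i$ is odd. Otherwise it is the constant term of $(-1)^{n_i/2}(z-z^{-1})^{n_i}(z+z^{-1})^{t-n_i}$. So $c(w)$ is an integer computable in polynomial time.

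By Fermat's little theorem, $h(y)\equiv2(\operatorname{per}A-j)^{p-1}-1\pmod p$, where $y$ encodes $A$ and $j$. Recall that $p$ is odd and at most $d^2$. It follows that the 0-1 valued function $H'=(1+H)/2$ is congruent modulo $p$ to a $\mathsf{GapP}$ function of $(1^d,p,w)$.

If $z$ is congruent to 0 or 1 modulo $M$, then $3z^2-2z^3$ is congruent to the same value modulo $M^2$. Iterating this map $O(\log d)$ times gives a polynomial whose degree and coefficient length are $\mathrm{poly}(d)$. Applying it, we obtain a $\mathsf{GapP}$ function $K$ with $K\equiv H'\pmod{p^e}$, where $e=\mathrm{poly}(d)$ is large enough that $p^e>2\sum_w|c(w)|$.

Both $\sum_wc(w)K(w)$ and $\sum_wc(w)$ are $\mathsf{GapP}$ values, so the oracle provides them. The first determines $\sum_wc(w)H'(w)$ modulo $p^e$, and hence exactly. Since $H=2H'-1$, we obtain $\sum_wc(w)H(w)$. □
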